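\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\title{\bf An exact primal dual formulation for a non-linear model of plates under arbitrary loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known duality principles for the clamped non-linear Kirchhoff--Love plate identify a global minimizer only when its membrane stress satisfies a positivity condition. We remove this restriction.

We first determine exactly when Botelho's primal dual formulation has no duality gap. We then prove that, if an explicit finite number of buckling modes is left undualized, the formulation is exact and attained for every square integrable load. It gives a necessary and sufficient condition for global optimality, and it recovers every critical point together with its Morse index. For a dense set of loads it also gives a finite algebraic certificate of the exact minimum.

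Finally, for every domain and every material, we show that our number of modes has the optimal order in the size of the load. With fewer modes, and in particular for the classical complementary energy, the gap can be a fixed fraction of the energy.
\end{abstract}

\section{Introduction}

This paper concerns the global minimization, by duality, of the energy of a clamped non-linear Kirchhoff--Love (von K\'arm\'an) plate. Botelho \cite[Theorem 3.1]{B19} introduced a primal dual functional $J_3$ whose supremum equals the minimal energy, provided that some critical point has a membrane stress which is bounded above by $\varepsilon I$ and lies below the buckling threshold. Our main result, Theorem \ref{main}, is an exact principle with no hypothesis on the load or on the stress. It keeps finitely many modal amplitudes as parameters of the dual problem. Theorem \ref{sharp} shows that such parameters are needed, and that we use the right number of them up to a constant factor.

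We begin with the model. The middle surface is a bounded connected Lipschitz open set $\Omega\subset\mathbb R^2$, and the thickness is $h>0$. A displacement is a pair
$$u=(v,w)\in U=U_1\times U_2=W_0^{1,2}(\Omega;\mathbb R^2)\times W_0^{2,2}(\Omega).$$
With $y\odot y'=\frac12(y\otimes y'+y'\otimes y)$, we write
$$e(v)=\tfrac12(\nabla v+\nabla v^T),\qquad q(w)=\tfrac12\nabla w\otimes\nabla w,\qquad N(u)=H\big(e(v)+q(w)\big).$$
Here $H$ is a constant symmetric positive definite tensor acting on symmetric $2\times2$ matrices. Its inverse is $\overline H$ and its extreme eigenvalues are $H_-\le H_+$. The membrane stress $N(u)$ belongs to $Y=L^2(\Omega;\mathbb R^{2\times2}_{\rm sym})$, which we equip with the product $(N,N')_Y=\int_\Omega\overline HN:N'\,dx$. Set
$$a(w,z)=\frac{h^2}{12}\int_\Omega HD^2w:D^2z\,dx,\qquad b_N(w,z)=a(w,z)+\int_\Omega N\nabla w\cdot\nabla z\,dx,$$
and abbreviate $a(z)=a(z,z)$, $b_N(z)=b_N(z,z)$. For a load $f=(P_1,P_2,P)\in L^2(\Omega;\mathbb R^3)$ the energy is
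$$J(u)=\tfrac12\|N(u)\|_Y^2+\tfrac12a(w)-\langle P,w\rangle-\langle P_\alpha,v_\alpha\rangle .$$
Brackets denote the $L^2$ product, $\|\cdot\|_s$ is the $L^s$ norm, commas denote derivatives, and repeated Greek indices are summed.

The equilibrated stresses form the affine space
$$C^*=\{N\in Y:\ N_{\alpha\beta,\beta}+P_\alpha=0\text{ in }\Omega\}.$$
Its direction $\Sigma=C^*-C^*$ is the orthogonal complement of $He(U_1)$, and $He(U_1)$ is closed by Korn's inequality. The equation $\delta J(u)=0$ means that $N=N(u)$ lies in $C^*$ and
\begin{equation}\label{EL}
b_N(w,z)=\langle P,z\rangle\qquad\forall z\in U_2 .
\end{equation}
We measure the load by
$$[f]=\inf\{\|T\|_Y:\ T\in C^*,\ T\ge0\text{ a.e.}\}+\|P\|_*,\qquad \|P\|_*=\sup_{a(z)\le1}\langle P,z\rangle .$$
One always has $[f]\le C\|f\|_2$. Indeed, $\|v\|_2\le C\|e(v)\|_1$ for $v\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ by \cite{St}. The Hahn--Banach theorem then gives $T_0\in C^*$ with $\|T_0\|_\infty\le C\|f\|_2$, and $T_0+\|T_0\|_\infty I$ is admissible.

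\begin{remark}
For the model and its existence theory see \cite{Ci}. Complementary energy principles for positive definite stresses are due to Bielski and Telega \cite{BT,Te}. Positivity of a gap function as a test of global optimality is due to Gao and Strang \cite{GS}, and to Gao \cite{Ga} for plates. The closest works are those of Botelho \cite{B17,B19,B21}. They allow indefinite stresses, but their conclusions on global minimizers of $J$ still assume that a certain quadratic form is positive. A small compression hypothesis plays the same role in the recent study \cite{AYZ} of a related model. Semidefinite relaxations of a different kind are treated in \cite{FF,HKKS}.

Several of our tools are borrowed. The functional $J_3$ comes from \cite{B19}, and non-negative equilibrated stresses are used in \cite{B17}. Eliminating the high modes by convexity, with preservation of the Morse index, is the saddle point reduction of Amann \cite{Am} and Castro and Lazer \cite{CL}. Partial dualization is standard in optimization; see for instance \cite{MCW}. Sums of squares in finitely many modes were used for fluid flows in \cite{GC}, and the generic exactness in Section 4 follows the finite dimensional pattern of Nie \cite{Ni}. Section 5 uses the tension field decomposition of a strain \cite{Pi,CMM} and Nash's spirals \cite{Na}.
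\end{remark}

\section{A first duality principle, relative to a subspace}

\begin{thm}\label{first}
Let $Z\subset U_2$ be a closed subspace and $p$ a non-negative continuous quadratic form on $U_2$. Define, with values in $[-\infty,\infty)$,
\begin{align*}
L(w,N)&=\tfrac12b_N(w)-\langle P,w\rangle-\tfrac12\|N\|_Y^2,\\
\tilde J^*(w,N)&=\inf_{z\in Z}L(w+z,N),\\
J_3(w,N)&=L(w,N)+\inf_{z\in Z}\big\{b_N(w,z)-\langle P,z\rangle+\tfrac12p(z)\big\},
\end{align*}
and let $A^*=\{N\in C^*:\ b_N(z)\ge p(z)\ \forall z\in Z\}$. Then:
\begin{enumerate}
\item If $(v,w)\in U$ and $w'\in w+Z$, then $J(v,w)\ge\tilde J^*(w',N)$ for $N\in C^*$, and $\tilde J^*(w',N)\ge J_3(w',N)$ for $N\in A^*$.
\item Let $u_0=(v_0,w_0)$ be a critical point of $J$ and $N_0=N(u_0)$. The equality
$$J(u_0)=\sup_{(w,N)\in(w_0+Z)\times A^*}J_3(w,N)$$
holds if and only if $N_0\in A^*$. In that case
$$J(u_0)=\min_{U_1\times(w_0+Z)}J=\tilde J^*(w_0,N_0)=J_3(w_0,N_0).$$
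\end{enumerate}
\end{thm}

\begin{proof}
For $N\in C^*$ we have $\int_\Omega N:e(v)\,dx=\langle P_\alpha,v_\alpha\rangle$. Expanding the square therefore gives
\begin{equation}\label{id}
J(u)=L(w,N)+\tfrac12\|N(u)-N\|_Y^2 .
\end{equation}
Item 1 follows from this and from
$$L(w+z,N)=L(w,N)+b_N(w,z)-\langle P,z\rangle+\tfrac12b_N(z).$$

By \eqref{EL} and \eqref{id}, $J_3(w_0,N_0)=L(w_0,N_0)=J(u_0)$. If $N_0\in A^*$, all the stated equalities now follow from item 1. Conversely, suppose $J_3(w_j,N_j)\to J(u_0)$ with $(w_j,N_j)\in(w_0+Z)\times A^*$. Then
$$J_3(w_j,N_j)\le L(w_0,N_j)=J(u_0)-\tfrac12\|N_j-N_0\|_Y^2 ,$$
so $N_j\to N_0$. Since $A^*$ is closed, $N_0\in A^*$.
\end{proof}

\begin{remark}
Take $Z=U_2$ and $p(z)=\varepsilon\|\nabla z\|_2^2$. Let $r=b_N(w,\cdot)-P$, and let $\|\cdot\|_{-1}$ be the norm dual to $\|\nabla\cdot\|_2$. Then
$$J_3=L-\frac{\|r\|_{-1}^2}{2\varepsilon}=-\frac12b_{N-\varepsilon I}(w)-\frac{\|r+\varepsilon\Delta w\|_{-1}^2}{2\varepsilon}-\frac12\|N\|_Y^2 ,$$
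which is the functional of \cite[Theorem 3.1]{B19}. The hypothesis there requires $K=\varepsilon I-N_0>0$ and
$$\tfrac12\int_\Omega K^{-1}y\cdot y\,dx\ge\langle y,\nabla z\rangle-\tfrac12a(z)\qquad\forall y\in L^2(\Omega;\mathbb R^2),\ z\in U_2 .$$
Choosing $y=1_{\{|K|\le j\}}K\nabla z$ and letting $j\to\infty$ gives $\int_\Omega K\nabla z\cdot\nabla z\,dx\le a(z)$, that is, $N_0\in A^*$. Thus the pointwise condition $N_0<\varepsilon I$ can be dropped, while the condition $N_0\in A^*$ is necessary. Further progress requires a smaller space $Z$.
\end{remark}

\section{The primal dual formulation for arbitrary loads}

We come to the main result. Let $0<\lambda_1\le\lambda_2\le\dots$ be the buckling eigenvalues, with an $a$-orthonormal basis of modes $\varphi_j\in U_2$:
$$a(\varphi_j,z)=\lambda_j\langle\nabla\varphi_j,\nabla z\rangle\qquad\forall z\in U_2 .$$
These do not depend on the load.

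\begin{thm}\label{main}
Let $f\in L^2(\Omega;\mathbb R^3)$ be arbitrary. Choose $\rho>[f]$ and an integer $m\ge0$ with
\begin{equation}\label{m}
m+1\ge\frac{4H_+|\Omega|}{\pi d^2}\,\rho^2,\qquad d=\frac{h^2H_-}{12}.
\end{equation}
Define
$$\Xi w=\big(a(w,\varphi_j)\big)_{j\le m}\in\mathbb R^m,\qquad Z=\ker\Xi,\qquad A^*_\rho=\{N\in C^*:\ \|N\|_Y\le\rho\}.$$
In Theorem \ref{first} take any $p$ with $p\le a/2$ on $Z$, for example $p=\varepsilon\|\nabla\cdot\|_2^2$ with $0<\varepsilon\le\lambda_{m+1}/2$. Write $J^*(\xi,N)=\tilde J^*(w,N)$ when $\Xi w=\xi$. Then:
\begin{enumerate}
\item $A_\rho^*\subset A^*$. For each $\xi\in\mathbb R^m$, the functional $J^*(\xi,\cdot)$ is strongly concave on $A^*_\rho$ and has a unique maximizer $N_\xi$ there, and $L(\cdot,N_\xi)$ has a unique minimizer $w_\xi$ on $\{\Xi w=\xi\}$. Both depend continuously on $\xi$. The function $\Phi(\xi)=J^*(\xi,N_\xi)$ is coercive and of class $C^1$.
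\item The map $u=(v,w)\mapsto\xi=\Xi w$ is a bijection from the critical points of $J$ onto those of $\Phi$. At corresponding points,
$$w=w_\xi,\qquad N(u)=N_\xi,\qquad \|N_\xi\|_Y\le[f],\qquad J(u)=\Phi(\xi).$$
\item $J$ attains its minimum. A critical point $u_0=(v_0,w_0)$ is a global minimizer if and only if $\xi_0=\Xi w_0$ minimizes $\Phi$. In that case, with $N_0=N(u_0)$,
\begin{align}
J(u_0)=\min_UJ&=\min_{\xi\in\mathbb R^m}\ \max_{N\in A^*_\rho}J^*(\xi,N)\nonumber\\
&=\min_{\xi\in\mathbb R^m}\ \max_{\Xi w=\xi,\ N\in A^*_\rho}J_3(w,N)\nonumber\\
&=\max_{\mathcal N\in C(\mathbb R^m;A^*_\rho)}\ \inf_{\xi\in\mathbb R^m}J^*(\xi,\mathcal N(\xi))\label{conc}\\
&=J^*(\xi_0,N_0)=J_3(w_0,N_0).\nonumber
\end{align}
The problem in line \eqref{conc} is the maximization of a concave functional over a convex set.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the high modes.} For $z\in U_2$ we have $a(z)\ge d\|D^2z\|_2^2=d\|\Delta z\|_2^2$ and $\|\nabla z\|_2^2\le\|z\|_2\|\Delta z\|_2$. Hence
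$$\frac{a(z)}{\|\nabla z\|_2^2}\ge d\,\frac{\|\nabla z\|_2^2}{\|z\|_2^2}\qquad(z\ne0).$$
The $j$-th Dirichlet eigenvalue of $-\Delta$ is at least $2\pi j/|\Omega|$ by \cite{LY}. The min-max principle thus gives $\lambda_j\ge2\pi dj/|\Omega|$. For $z\in Z$, Ladyzhenskaya's inequality applied to $|\nabla z|$, together with \eqref{m}, yields
$$\|\nabla z\|_4^4\le2\|\nabla z\|_2^2\|D^2z\|_2^2\le\frac{2a(z)^2}{d\lambda_{m+1}}\le\frac{a(z)^2}{4H_+\rho^2}.$$
Since $\|N\|_2^2\le H_+\|N\|_Y^2$, we obtain
\begin{equation}\label{coer}
b_N(z)\ge\Big(1-\frac{\|N\|_Y}{2\rho}\Big)a(z)\qquad\forall z\in Z,\ N\in Y .
\end{equation}
In particular $A^*_\rho\subset A^*$.

\emph{Step 2: the function $\Phi$.} Let $\|N\|_Y<2\rho$. By \eqref{coer} and the Lax--Milgram theorem, $L(\cdot,N)$ has a unique minimizer $\bar w=\bar w(\xi,N)$ on $\{\Xi w=\xi\}$. It is characterized by \eqref{EL} for $z\in Z$, and it is smooth in $(\xi,N)$. So $J^*$ is smooth on this set, with
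\begin{equation}\label{grad}
\partial_{\xi_j}J^*=b_N(\bar w,\varphi_j)-\langle P,\varphi_j\rangle,\qquad\nabla_NJ^*=Hq(\bar w)-N .
\end{equation}
The functional $J^*(\xi,\cdot)+\frac12\|\cdot\|_Y^2$ is an infimum of affine functionals, hence concave. The set $A_\rho^*$ is non-empty, closed, bounded and convex. Therefore $N_\xi$ exists and is unique. With $w_\xi=\bar w(\xi,N_\xi)$, it is characterized by
\begin{equation}\label{VI}
(Hq(w_\xi)-N_\xi,\,T-N_\xi)_Y\le0\qquad\forall T\in A^*_\rho .
\end{equation}
Combining these inequalities at $\xi$ and $\xi'$ with strong concavity gives
$$\|N_{\xi'}-N_\xi\|_Y\le\|\nabla_NJ^*(\xi',N_\xi)-\nabla_NJ^*(\xi,N_\xi)\|_Y ,$$
which proves continuity. From
$$J^*(\xi',N_\xi)-J^*(\xi,N_\xi)\le\Phi(\xi')-\Phi(\xi)\le J^*(\xi',N_{\xi'})-J^*(\xi,N_{\xi'})$$
we then get $\Phi\in C^1$ and $\nabla\Phi(\xi)=\nabla_\xi J^*(\xi,N_\xi)$.

Choose $T\in C^*$ with $T\ge0$ and $\|T\|_Y+\|P\|_*<\rho$. With $s=a(w)^{1/2}\ge|\Xi w|$,
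\begin{equation}\label{low}
L(w,T)\ge\tfrac12s^2-\|P\|_*s-\tfrac12\|T\|_Y^2 .
\end{equation}
As $\Phi\ge J^*(\cdot,T)$, the function $\Phi$ is coercive, and
\begin{equation}\label{out}
\Phi(\xi)>0\quad\text{for }|\xi|\ge2\rho .
\end{equation}

\emph{Step 3: an a priori bound.} Suppose that $(w,N)$ satisfies \eqref{EL} for all $z\in U_2$, and that $(Hq(w)-N,T-N)_Y\le0$ for all $T\in A^*_\rho$. If such a $T$ is non-negative, then $\int_\Omega T:q(w)\,dx\ge0$. Using \eqref{EL} with $z=w$, we find
$$\|N\|_Y^2-(N,T)_Y\le\int_\Omega N:q(w)\,dx=\tfrac12\big(\langle P,w\rangle-a(w)\big)\le\tfrac18\|P\|_*^2 .$$
Thus $\|N\|_Y\le\|T\|_Y+\|P\|_*$. Taking the infimum over $T$ gives
\begin{equation}\label{ap}
\|N\|_Y\le[f]<\rho .
\end{equation}

\emph{Step 4: critical points.} Let $\nabla\Phi(\xi)=0$. By \eqref{grad}, the pair $(w_\xi,N_\xi)$ satisfies \eqref{EL} for $\varphi_1,\dots,\varphi_m$ as well as on $Z$, hence on $U_2$. By \eqref{VI} and Step 3, $\|N_\xi\|_Y<\rho$. So \eqref{VI} says that $Hq(w_\xi)-N_\xi$ is orthogonal to $\Sigma$, and it equals $-He(v)$ for a unique $v\in U_1$. Then $u=(v,w_\xi)$ satisfies $N(u)=N_\xi$ and is critical for $J$.

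Conversely, let $u=(v,w)$ be critical for $J$, and put $N=N(u)$, $\xi=\Xi w$. Now $Hq(w)-N=-He(v)$ is orthogonal to $\Sigma$. Step 3 applies and gives \eqref{ap}, so $N\in A^*_\rho$. By \eqref{EL}, $w=\bar w(\xi,N)$. The characterization \eqref{VI} shows that $N=N_\xi$ and $w=w_\xi$. Then $\nabla\Phi(\xi)=0$ by \eqref{grad}, and $J(u)=\Phi(\xi)$ by \eqref{id}. Since $w$ and $N(u)$ determine $v$, the map is injective.

\emph{Step 5: exactness.} Theorem \ref{first} gives
\begin{equation}\label{weak}
J(v,w)\ge\Phi(\Xi w)\qquad\forall(v,w)\in U .
\end{equation}
The coercive function $\Phi$ has a minimizer. By Step 4 it corresponds to some $u$ with $J(u)=\min\Phi$. Hence $\min J=\min\Phi$, and the optimality criterion follows.

If $\Xi w=\xi$ and $N\in A^*_\rho$, then $J_3(w,N)\le J^*(\xi,N)\le\Phi(\xi)$. Equality holds at $(w_\xi,N_\xi)$, because this pair satisfies \eqref{EL} on $Z$. Finally, the functional of $\mathcal N$ in \eqref{conc} is an infimum of concave functionals. It is at most $\min\Phi$, with equality for $\mathcal N(\xi)=N_\xi$.
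\end{proof}

\section{A multi-duality principle and finite certificates of optimality}

The next theorem compares the types of corresponding critical points, without any discretization. It also replaces the search over $\xi$ by two polynomial identities.

\begin{thm}\label{multi}
Keep the setting of Theorem \ref{main}, with $m\ge1$ and $p=a/2$. Then $J_3$ equals $L$ minus the squared dual norm of $b_N(w,\cdot)-P$ on $(Z,a)$, so it is a continuous polynomial of degree four. Let
$$\mathcal M=\{s_0+(4\rho^2-|\xi|^2)s_1:\ s_0,s_1\text{ sums of squares in }\mathbb R[\xi]\}.$$
A \emph{certificate} for $c\in\mathbb R$ is a pair of polynomial maps $\hat w:\mathbb R^m\to U_2$, $\hat N:\mathbb R^m\to C^*$ with
$$\Xi\hat w(\xi)=\xi,\qquad J_3(\hat w,\hat N)-c\in\mathcal M,\qquad\rho^2-\|\hat N\|_Y^2\in\mathcal M .$$
\begin{enumerate}
\item Let $u_0$ and $\xi_0$ be corresponding critical points. Then $\Phi$ is smooth near $\xi_0$, and $\delta^2J(u_0)$ and $D^2\Phi(\xi_0)$ have the same index and nullity. Moreover, $u_0$ is a local minimizer if and only if $\xi_0$ is one.
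\item If $c$ has a certificate, then $c\le\min J$. Every $c<\min J$ has a certificate. So does $c=\min J$, if $J$ has finitely many global minimizers and each has nullity zero.
\item For almost every $\mu\in\mathbb R^m$ with $|\mu|<\rho-[f]$, the load $(P_1,P_2,P-\sum_j\mu_j\lambda_j\Delta\varphi_j)$ has a unique global minimizer, of nullity zero. Hence the exact minimum has a certificate for a dense set of loads.
\end{enumerate}
\end{thm}

\begin{proof}
1. The set $\mathcal U=\{\xi:\|N_\xi\|_Y<\rho\}$ is open and contains all critical points of $\Phi$. For $\xi\in\mathcal U$, the argument of Step 4 gives $u_\xi=(v_\xi,w_\xi)$, continuous in $\xi$, with $N(u_\xi)=N_\xi$. Thus $J(u_\xi)=\Phi(\xi)$, and $\delta J(u_\xi)$ vanishes on $U_1\times Z$. The form
$$\delta^2J(u_\xi)[(y,z)]=b_{N_\xi}(z)+\|H(e(y)+\nabla w_\xi\odot\nabla z)\|_Y^2$$
is coercive on $U_1\times Z$, by \eqref{coer} and Korn's inequality. By the implicit function theorem, $u_\xi$ is smooth on $\mathcal U$.

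Let $V$ be the range of $D_\xi u_\xi$ at $\xi_0$. Differentiate the relations $\Xi w_\xi=\xi$ and $\delta J(u_\xi)|_{U_1\times Z}=0$. They show that $V$ is a complement of $U_1\times Z$, orthogonal to it for $\delta^2J(u_0)$. On $V$ this form is $D^2\Phi(\xi_0)$, so the indices and nullities agree. The statement on local minimizers follows from \eqref{weak} and $J(u_\xi)=\Phi(\xi)$.

2. Let $\mathbb B=\{|\xi|\le2\rho\}$. If $u_0$ is a global minimizer, then $\Phi(\xi_0)\le J(0)=0$, so $\xi_0$ is interior to $\mathbb B$ by \eqref{out}. Elements of $\mathcal M$ are non-negative on $\mathbb B$. A certificate therefore gives $\hat N(\xi_0)\in A_\rho^*$ and $c\le J_3(\hat w(\xi_0),\hat N(\xi_0))\le J(u_0)$.

For the existence statements we use a theorem of Scheiderer \cite{Sc} (see also Marshall \cite{Ma}): \emph{a polynomial belongs to $\mathcal M$ if it is non-negative on $\mathbb B$ and has finitely many zeros there (possibly none), all interior and with positive definite Hessian.}

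Fix $\rho'\in([f],\rho)$. Theorem \ref{main} and item 1 hold for $\rho'$ with the same $m$. For the rest of this item, let $x(\xi)=(w_\xi,N_\xi)$, $\Phi$ and $\mathcal U$ refer to $\rho'$. Then $J_3\circ x=\Phi$. The map $x$ is an affine map plus a continuous map into $Z\times\Sigma$ that is smooth on $\mathcal U$. Multiply the latter by a smooth cutoff equal to $1$ near $\mathbb B$. Convolve it with the normalized Landau kernels $c_j(1-|\xi|^2/R^2)_+^j$, where $R$ exceeds the diameter of the support of the cutoff. On $\mathbb B$ this produces polynomial maps $x_j=(\hat w_j,\hat N_j)$ with $\Xi\hat w_j(\xi)=\xi$ and $\hat N_j(\xi)\in C^*$.

The kernels and their derivatives tend to zero uniformly away from the origin. So $x_j\to x$ uniformly on $\mathbb B$, and in $C^2$ on compact subsets of $\mathcal U\cap\operatorname{int}\mathbb B$. For large $j$ we have $\rho^2-\|\hat N_j\|_Y^2>0$ on $\mathbb B$, and also $J_3\circ x_j-c>0$ if $c<\min J$. This gives a certificate for such $c$.

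Suppose now that there are finitely many global minimizers, all of nullity zero. By item 1, $\Phi$ has finitely many minimizers $\xi^i$, each with positive definite Hessian. Add to $x_j$ a Hermite interpolation polynomial of fixed degree, with coefficients in $Z\times\Sigma$ tending to zero, so that $x_j$ and $x$ agree to first order at each $\xi^i$. Then $F_j=J_3\circ x_j-\min J$ vanishes with its gradient at each $\xi^i$. For large $j$, $D^2F_j$ is positive definite on fixed small balls around the $\xi^i$, and $F_j>0$ on the rest of $\mathbb B$. Hence $F_j\in\mathcal M$.

3. The change of load subtracts $\mu\cdot\Xi w$ from $J$ and increases $[f]$ by at most $|\mu|$. So Theorem \ref{main} applies with the same $\rho$, $w_\xi$ and $N_\xi$, and with $\Phi(\xi)-\mu\cdot\xi$ in place of $\Phi$. The concave function $\mu\mapsto\min_\xi(\Phi(\xi)-\mu\cdot\xi)$ is differentiable almost everywhere, and the minimizer $\xi$ is unique at each point of differentiability. This minimizer lies in $\mathcal U$ and satisfies $\nabla\Phi(\xi)=\mu$. By Sard's theorem, almost every $\mu$ is a regular value of $\nabla\Phi|_{\mathcal U}$. Item 1 concludes the argument.
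\end{proof}

\section{The duality gap and the optimal number of modes}

For any closed subspace $Z\subset U_2$, put
$$\mathcal D_Z(f)=\inf_{w\in U_2}\ \sup_{N\in C^*}\ \inf_{z\in Z}L(w+z,N).$$
This value dominates the lower bounds for $\min J$ obtained from $Z$ as in Theorem \ref{main}, whatever $p$ and whatever subset of $A^*$ are used. For $Z=U_2$ it is the value of the complementary energy problem. By Theorem \ref{first} and \eqref{low},
$$-\tfrac12[f]^2\le\mathcal D_Z(f)\le\min J\le0 .$$
Theorem \ref{main} provides one subspace of codimension $O(\rho^2)$ that closes the gap for all loads with $[f]<\rho$. We now show that no choice of subspace improves this order.

\begin{thm}\label{sharp}
There are $c,\rho_0>0$, depending only on $\Omega$, $H$ and $h$, such that the following holds for $\rho\ge\rho_0$.
\begin{enumerate}
\item For every closed subspace $Z$ of codimension at most $c\rho^2$, there is $f\in C_c^\infty(\Omega;\mathbb R^3)$ with $[f]<\rho$ and
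\begin{equation}\label{gap}
\min_UJ-\mathcal D_Z(f)\ge c\rho^2 .
\end{equation}
\item There is a single $f\in C_c^\infty(\Omega;\mathbb R^3)$ with $[f]<\rho$ for which \eqref{gap} holds for every closed subspace of codimension at most $c\rho$, including $Z=U_2$.
\end{enumerate}
\end{thm}

\begin{proof}
The idea is that a strongly corrugated sheet remains a global minimizer under a local compression that would buckle a flat sheet.

\emph{Step 1: a comparison functional.} Write $|G|_H^2=HG:G$. For a finite family $\mathbf z=(z_j)$, write $q(\mathbf z)=\sum_jq(z_j)$. Let $a^\omega$ and $b_T^\omega$ be the forms $a$ and $b_T$ integrated over $\omega$. Given a smooth symmetric tensor field $T$ and a smooth function $g$, called the \emph{data}, define
$$E_\omega(v,w,\mathbf z)=\tfrac12\int_\omega|e(v)+q(w)+q(\mathbf z)-\overline HT|_H^2\,dx+\tfrac12b_T^\omega(w-g)+\tfrac12\sum_jb_T^\omega(z_j).$$
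Data with compact support in $\Omega$ generate a load $f\in C_c^\infty$ through $P_\alpha=-T_{\alpha\beta,\beta}$ and $\langle P,\cdot\rangle=b_T(g,\cdot)$. For this load $L(w,T)=L(g,T)+\frac12b_T(w-g)$, so \eqref{id} gives
\begin{equation}\label{E1}
J(v,w)=L(g,T)+E_\Omega(v,w,0).
\end{equation}
We claim that, for $v\in U_1$ and any finite family $\mathbf z$ in $Z$,
\begin{equation}\label{E2}
\mathcal D_Z(f)\le L(g,T)+E_\Omega(v,g,\mathbf z).
\end{equation}
Indeed, let $N\in C^*$ with $\inf_{z\in Z}L(g+z,N)>-\infty$. Then $b_N\ge0$ on $Z$, and so this infimum is at most
$$L(g,N)+\tfrac12\sum_jb_N(z_j)+\tfrac12\int_\Omega|e(v)+q(g)+q(\mathbf z)-\overline HN|_H^2\,dx .$$
This expression depends on $N$ only through $-\int_\Omega N:e(v)\,dx$, which is constant on $C^*$. Evaluating it at $N=T$ proves \eqref{E2}.

\emph{Step 2: periodic data.} Let $Q=(-3,3)^2$ and $B=[-1,1]^2$. Choose even functions $\eta_1,\eta_2\in C_c^\infty(-2,2)$ with $0\le\eta_1\le1$ and $\eta_2''\ge-1$, such that $\eta_1=1$ and $\eta_2''=-1$ hold exactly on $[-1,1]$. (For $\eta_2$, integrate twice a suitable even function of mean zero.) Put $\eta=\eta_1(x_1)\eta_2(x_2)$ and $\theta=1+\eta_{,22}$. Then $\theta\ge0$, and its zero set in $\overline Q$ is $B$.

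Extend $\eta$ and $\theta$ $Q$-periodically. Let $W=W(x_1)$ be smooth, even, $6$-periodic and equal to $x_1^2/2$ on $[-2,2]$. With $S=\overline HI$, set
$$y=(2S_{12}\eta_{,2}-S_{22}\eta_{,1},\ S_{22}\eta_{,2}),\qquad\psi=y_{1,1}-S_{11}\eta_{,22}.$$
Since $W''=1$ on the support of $\psi$, we have $e(y)=\eta_{,22}S+\psi D^2W$. Hence
$$e(y-\psi\nabla W)+\nabla W\odot\nabla\psi=\eta_{,22}S .$$
Fix $0\ne\phi\in C_c^\infty(\operatorname{int}B)$ and $\sigma$ with $a^Q(\phi)<(\sigma-1)\|\nabla\phi\|_2^2$. For $t>0$ define
$$g_t=t^2W+t^{-1}\psi,\qquad v_t=(t-\sigma)Sx-\frac{t^4}2\Big(\int_0^{x_1}(W')^2,\ 0\Big)+t(y-\psi\nabla W).$$
The preceding identity gives
$$T_t:=H\big(e(v_t)+q(g_t)\big)=(t\theta-\sigma)I+t^{-2}Hq(\psi).$$
The data $(T_t,g_t)$ are smooth, periodic and even, and $T_t=(t-\sigma)I$ near $\partial Q$. For large $t$,
\begin{equation}\label{Tt}
(t\theta-\sigma-1)I\le T_t\le(t\theta-\sigma+1)I,\qquad\text{and so}\qquad b^Q_{T_t}(\phi)<0 .
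\end{equation}
Fix also $\chi_0\in C_c^\infty(Q)$ equal to $(\sigma+1)|x|^2/2$ on a neighborhood of $B$. On the rest of $\overline Q$, $\theta$ is bounded away from zero. Thus for large $t$,
\begin{equation}\label{plus}
T_t+\cof D^2\chi_0\ge0\quad\text{in }Q .
\end{equation}

\emph{Step 3: global stability of a cell.} We show that for large $t$ the data $(T_t,g_t)$ satisfy
\begin{equation}\label{cell}
E_Q(v,w,0)\ge0\qquad\forall(v,w)\in W^{1,2}(Q;\mathbb R^2)\times W^{2,2}(Q).
\end{equation}
No boundary condition is imposed here. Suppose that \eqref{cell} fails at some $(v,w)$ for each $t$ in a sequence tending to infinity. Then $\nabla w\ne\nabla g_t$, so we can write $w=g_t+s\zeta+\text{const}$ with $s>0$, $\int_Q\zeta\,dx=0$ and $\|\nabla\zeta\|_{L^2(Q)}=1$. Put
$$R=e(v)+q(w)-\overline HT_t=e(v-v_t)+s\nabla g_t\odot\nabla\zeta+s^2q(\zeta).$$
From $E_Q<0$ and \eqref{Tt},
$$s^{-2}\int_Q|R|_H^2\,dx+a^Q(\zeta)+t\int_Q\theta|\nabla\zeta|^2\,dx\le\sigma+1 .$$
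Along a subsequence, $\zeta\to\zeta_\infty$ weakly in $W^{2,2}$ and strongly in $W^{1,2}$, and $t^2/(t^2+s)\to\kappa\in[0,1]$. We have $\|\nabla\zeta_\infty\|_2=1$, and $\nabla\zeta_\infty=0$ on the connected set $Q\setminus B$. After adding a constant, $\zeta_\infty$ vanishes outside $B$.

For $\chi\in C_c^\infty(Q)$, the tensor $\cof D^2\chi$ is symmetric and divergence free, so it annihilates $e(v-v_t)$. Test $R$ against it, divide by $s(t^2+s)$, and use $\|R\|_2\le Cs$. In the limit,
$$\int_Q\big(\kappa\nabla W\odot\nabla\zeta_\infty+(1-\kappa)q(\zeta_\infty)\big):\cof D^2\chi\,dx=0 .$$
If $\kappa<1$, take $\chi=x_1^2/2$ near $B$. Since $W_{,2}=0$, this gives $\partial_2\zeta_\infty=0$. If $\kappa=1$, integration by parts gives $\int_Q\zeta_\infty\chi_{,22}\,dx=0$ for all $\chi$, that is, $\partial_2^2\zeta_\infty=0$. In both cases compact support forces $\zeta_\infty=0$, a contradiction.

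Fix $t>\sigma$ such that \eqref{Tt}, \eqref{plus} and \eqref{cell} hold. After multiplying $\phi$ by a small constant,
$$E_Q(v_t,g_t,\phi)=\tfrac12\int_Q|q(\phi)|_H^2\,dx+\tfrac12b^Q_{T_t}(\phi)=:-\delta_0<0 .$$

\emph{Step 4: compactly supported data.} We construct a square $\omega$, data $(T,g)$, and fields $T^+$, $\bar v$, $\mathbf z=(z_1,\dots,z_k)$, all smooth with compact support in $\omega$, such that
\begin{itemize}
\item[(a)] $T^+\ge0$, $\dive T^+=\dive T$, and $\int_\omega T\nabla g\,dx=0$;
\item[(b)] $E_\omega(v,w,0)\ge0$ for all $(v,w)\in W^{1,2}(\omega;\mathbb R^2)\times W^{2,2}(\omega)$;
\item[(c)] $E_\omega(\bar v,g,\mathbf z)<0$.
\end{itemize}

Write $v_t=Mx+\tilde v$, with $M$ a constant matrix and $\tilde v$ periodic. Take an odd $v_b\in C_c^\infty(Q;\mathbb R^2)$ equal to $Mx$ near $B$. At each $x$, let $T_b(x)$ minimize $\frac12\overline HK:K-e(v_b)(x):K$ over symmetric matrices $K\ge0$. Then $T_b$ is continuous, bounded and even. The optimality conditions say that $G=\overline HT_b-e(v_b)$ satisfies $G\ge0$ and $G:T_b=0$.

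In $L^2(Q\setminus B)$, the field $G\ge0$ is a limit of finite sums of fields $\frac12\chi^2\nu\otimes\nu$, with $\chi\in C_c^\infty(Q\setminus B)$ and $\nu\in\mathbb R^2$. Moreover,
$$q\big(j^{-1}\chi\cos(j\nu\cdot x),\ j^{-1}\chi\sin(j\nu\cdot x)\big)=\tfrac12\chi^2\nu\otimes\nu+j^{-2}q(\chi).$$
So $G$ is a limit of fields $q(\mathbf z^1)$, with $\mathbf z^1$ a finite family in $C_c^\infty(Q\setminus B)$. Also, $T_b$ is a limit in $L^2(Q\setminus B)$ of even non-negative fields $T^1\in C_c^\infty(Q)$ equal to $(t-\sigma)I$ near $B$. We may therefore fix $\mathbf z^1$ and $T^1$ with
\begin{equation}\label{ext}
\int_{Q\setminus B}\Big(\tfrac12|e(v_b)+q(\mathbf z^1)-\overline HT^1|_H^2+T^1:q(\mathbf z^1)\Big)dx<\frac{\delta_0}{18}.
\end{equation}

Let $\ell$ be a large odd multiple of $3$, so that $\ell B$ consists of $\ell^2/9$ period cells, and let $\omega=\ell Q$. Let $\chi_\ell$ be an even cutoff, equal to $1$ on $\ell B$ and supported within distance $1$ of it, with $C^1$ norm bounded independently of $\ell$. Define
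$$T=\begin{cases}T_t&\text{in }\ell B,\\ T^1(x/\ell)&\text{elsewhere,}\end{cases}\qquad g=\chi_\ell g_t,\qquad\bar v=\ell v_b(x/\ell)+\chi_\ell\tilde v .$$
The field $T$ is smooth, since both expressions equal $(t-\sigma)I$ near $\partial(\ell B)$. Let $\mathbf z$ consist of the functions $\ell z^1_j(x/\ell)$ and of the sum of the translates of $\phi$ to the cells of $\ell B$. Let $T^+$ be $T$ plus the translates of $\cof D^2\chi_0$ to these cells.

Property (a) follows from \eqref{plus} and the evenness of $T$ and $g$. Property (b) follows from \eqref{cell} in each cell and from $T\ge0$ outside $\ell B$. For (c), the cells contribute $-\delta_0\ell^2/9$. Outside $\ell B$, the terms containing $\chi_\ell$ are bounded and supported in a strip of area $O(\ell)$, and the bending energy of $\ell z_j^1(x/\ell)$ does not depend on $\ell$. By \eqref{ext},
$$E_\omega(\bar v,g,\mathbf z)\le-\delta_0\ell^2/9+\delta_0\ell^2/18+O(\ell),$$
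which is negative for large $\ell$.

The dilation
\begin{equation}\label{dil}
(T,T^+,v,g,w,\mathbf z)\longmapsto(r^{-2}T,\ r^{-2}T^+,\ r^{-1}v,\ g,\ w,\ \mathbf z)(x/r)
\end{equation}
multiplies $E$ by $r^{-2}$ and preserves (a)--(c). So we may assume that $\omega$ has side $1$. We write $E_\omega(\bar v,g,\mathbf z)=-2\delta$.

\emph{Step 5: the loads.} For small $r$, the set $\Omega$ contains $n$ disjoint translates $\omega_1,\dots,\omega_n$ of $r\omega$, where $c_1r^{-2}\le n\le|\Omega|r^{-2}$. Denote by a superscript $i$ the fields of Step 4 dilated by \eqref{dil} and translated to $\omega_i$. For $\mathcal I\subset\{1,\dots,n\}$, let $T_{\mathcal I}$, $T^+_{\mathcal I}$, $g_{\mathcal I}$, $\bar v_{\mathcal I}$ be the sums over $i\in\mathcal I$. Let $f_{\mathcal I}$ be the load generated by the data $(T_{\mathcal I},g_{\mathcal I})$. By (b) and \eqref{E1},
\begin{equation}\label{minJ}
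\min J\ge L(g_{\mathcal I},T_{\mathcal I}).
\end{equation}
Both $\|T^+_{\mathcal I}\|_Y$ and $a(g_{\mathcal I})^{1/2}$ are at most $C|\mathcal I|^{1/2}/r$. By (a), we may subtract the mean of $\nabla z$ on $\omega_i$ and apply Poincar\'e's inequality to get
$$\Big|\int_{\omega_i}T^i\nabla g^i\cdot\nabla z\,dx\Big|\le Cr^{-1}\|D^2z\|_{L^2(\omega_i)}.$$
Summing over $i\in\mathcal I$, we conclude that
\begin{equation}\label{size}
[f_{\mathcal I}]\le C_1|\mathcal I|^{1/2}/r .
\end{equation}

\emph{Step 6: projection onto $Z$.} Let $Z$ have codimension $m$. Define a linear map $F:\mathbb R^{nk}\to U_2$ by $F\mathbf e_{ij}=z^i_j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{nk}$ onto $F^{-1}(Z)$, a subspace of codimension at most $m$. The numbers $\epsilon_i=\sum_j|(I-\Pi)\mathbf e_{ij}|^2$ satisfy $\sum_i\epsilon_i\le m$.

Let $\Theta$ be the projection onto the coordinates with $i\in\mathcal I$. Consider the family
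$$\tilde{\mathbf z}=(F\Pi\mathbf e_{ij})_{i\in\mathcal I,\,j\le k}\subset Z,$$
and let $X_i$ be the $k\times k$ diagonal blocks of $X=\Pi\Theta\Pi$. Then $0\le X_i\le I$, and on $\omega_i$
$$q(\tilde{\mathbf z})=\tfrac12\sum_{j,l}(X_i)_{jl}\nabla z^i_j\otimes\nabla z^i_l .$$
The bending terms are linear in $X_i$ in the same way. Hence $E_{\omega_i}(\bar v_{\mathcal I},g_{\mathcal I},\tilde{\mathbf z})$ equals $r^{-2}\Psi_1(X_i)$ for $i\in\mathcal I$, and $r^{-2}\Psi_0(X_i)$ otherwise. Here $\Psi_1$ and $\Psi_0$ are fixed quadratic polynomials with $\Psi_1(I)=-2\delta$ and $\Psi_0(0)=0$. Let $C_2$ be a Lipschitz constant for both, in the trace norm, on the symmetric matrices between $0$ and $I$.

Let $s_l\in[0,1]$ be the eigenvalues of $\Theta\Pi\Theta$ on the range of $\Theta$. Then $\tr X=\sum_ls_l$ and $\tr(\Theta X)=\sum_ls_l^2$, so
$$\sum_{i\in\mathcal I}\tr(I-X_i)+\sum_{i\notin\mathcal I}\tr X_i=\sum_l\big(1-s_l^2+s_l-s_l^2\big)\le3\sum_l(1-s_l)=3\sum_{i\in\mathcal I}\epsilon_i .$$
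All fields vanish outside the squares. From \eqref{E2} and \eqref{minJ} we obtain
$$\min J-\mathcal D_Z(f_{\mathcal I})\ge r^{-2}\Big(2\delta|\mathcal I|-3C_2\sum_{i\in\mathcal I}\epsilon_i\Big).$$

Assume $m\le\delta n/(3C_2)$. Let $\mathcal I$ be either a single index with the least $\epsilon_i$, or the set of all indices. In both cases $\sum_{i\in\mathcal I}\epsilon_i\le|\mathcal I|m/n$, so the gap is at least $\delta|\mathcal I|r^{-2}$.

For item 1, take the single index and $r=2C_1/\rho$. Then $n$ is of order $\rho^2$. For item 2, take all indices and $r^2=2C_1|\Omega|^{1/2}/\rho$. Then $n$ is of order $\rho$, and the load does not depend on $Z$. In both cases \eqref{size} gives $[f_{\mathcal I}]\le\rho/2$, and $\delta|\mathcal I|r^{-2}\ge c\rho^2$.
\end{proof}

\begin{remark}
For the load of item 2, no critical point satisfies $b_{N(u)}\ge0$ on $U_2$, by Theorem \ref{first} with $Z=U_2$ and $p=0$. Both the hypothesis and the conclusion of \cite[Theorem 3.1]{B19} therefore fail for every $\varepsilon>0$, while Theorem \ref{main} applies.
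\end{remark}

\section{Conclusion}

The primal dual principle of \cite{B19} extends to every load once $O(\rho^2)$ buckling amplitudes are kept as parameters, where $\rho$ bounds the size of the load. The extended principle is exact, characterizes the global minimizers, and describes all critical points. The order $\rho^2$ is optimal for a subspace that serves all loads of that size.

Two quantitative questions are not settled here. If the subspace may be adapted to the individual load, our results only place the worst case codimension between the orders $\rho$ and $\rho^2$. We also give no bound on the degree of the certificates in Theorem \ref{multi}.

\end{document}
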